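# A Short Proof of a Corrected Synthesis Theorem for Guaranteed Privacy-Preserving $\mathcal H_\infty$-Optimal Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a corrected form of Khajenejad and Martínez's synthesis theorem for private interval observers. We fix misprints in their design, make its matrix inequalities non-strict, and assume nonzero noise and a nonzero released variable. Every minimizer of the design program then minimizes the $\mathcal H_\infty$ norm of the error comparison system over all observer gains. Every feasible point is weakly private for $\ell_2$-adjacent data after a transient, with the original constant. The same estimate gives strong privacy when all limiting widths are large enough. The original overlap bound follows for a scalar release whose width obeys the comparison system. Counterexamples show that this bound is false in general.

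## I. Introduction

An interval observer publishes a box that is certain to contain a quantity of interest, and this box may reveal the measurements behind it. Khajenejad and Martínez [1] introduced *guaranteed privacy* to limit such disclosure. Boxes computed from adjacent data must be close (weak privacy) and must also overlap substantially (strong privacy). Their main result [1, Theorem 4] asserts that one optimization program yields both properties together with $\mathcal H_\infty$ optimality.

*Literature Review.* Differential privacy has been studied for filters [2], interval observers [3] and zonotopic estimators [4]. Bounding the sensitivity of a filter by its $\mathcal H_\infty$ norm is an idea from [2]. Observers with three gains appear in [5], [6], and the center–radius description of interval estimators in [7]. That the widths do not depend on the data is already used in [1].

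Our tool is a dissipation inequality in the sense of Willems [8]. Diagonal storage functions for positive systems are known [9]–[12], and we derive the case we need by Schur's test [13]. We also claim no novelty for the convexity used in Section IV-D: as we recall, [14] removes the integer variables from related designs. We know of no proof of the synthesis theorem other than the argument in [1].

*Contributions.* The argument in [1] passes through three intermediate theorems and two imported results on matrix inequalities, and treats weak and strong privacy separately. Here both kinds of privacy come from the single estimate (7). Optimality, which the proof of [1, Theorem 4] does not address, comes from one small step along a segment. No result of [1] or of the matrix-inequality literature is assumed.

The theorem cannot be proved exactly as printed, because its overlap bound is false. Under the conventions of Section III and Remark 1, we obtain the following.

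- Optimality holds as claimed, and weak privacy holds with the original constant after a transient, in every dimension (Theorem 1).
- Strong privacy holds with a corrected overlap, provided every limiting width is large enough (Theorem 1).
- The printed overlap holds for a scalar release whose width obeys the comparison system. Widening the released interval always arranges this (Corollary 1).
- Neither of the last two restrictions can simply be dropped. For one plant, no interval-valued mechanism has the printed properties (Section V).

## II. Preliminaries

*Notation.* Absolute values and inequalities are entrywise, and $\mathbf 1$ is the all-ones vector. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $P$ is always positive diagonal, and $\|x\|_P^2=x^\top Px$.

We write $\operatorname{gain}(F,B)$ for the $\mathcal H_\infty$ norm, that is, the $\ell_2$ gain from $u$ to $x$, of $x_{k+1}=Fx_k+Bu_k$, $x_0=0$. We set it to $\infty$ if $F$ is not Schur stable. For stable $F$, long constant inputs show that $\|(I-F)^{-1}B\|\le\operatorname{gain}(F,B)$.

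**Definition 1** (Intervals). The interval with center $c$ and width $e\ge0$ is $\langle c,e\rangle=\{x:|x-c|\le e/2\}$. Its diameter is $\|e\|_\infty$.

Centers and widths add when intervals are added, and $B\langle c,e\rangle\subseteq\langle Bc,|B|e\rangle$.

**Proposition 1** (Translated Intervals). *A point of $\langle c,r\rangle$ and a point of $\langle c+h,r\rangle$ are at distance at most $\|r\|+\|h\|$. The two intervals meet if and only if $|h|\le r$, and their intersection then has width $r-|h|$.*

*Proof.* The difference of the points is $h$ plus a vector of absolute value at most $r$. The intersection is computed coordinate by coordinate. ∎

For $g>0$, let $\mathsf D_g(P,F,B)$ denote the property
$$\|Fx+Bu\|_P^2+g^{-1}\|x\|^2\le\|x\|_P^2+g\|u\|^2\quad\text{for all }x,u.\tag{1}$$
It is equivalent to
$$\begin{bmatrix}P&PF&PB&0\\ *&P&0&I\\ *&*&gI&0\\ *&*&*&gI\end{bmatrix}\succeq0,\tag{2}$$
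as one sees by minimizing the quadratic form in (2) over its first and last arguments.

**Proposition 2** (Dissipation).

(a) *$\mathsf D_g(P,F,B)$ implies $\operatorname{gain}(F,B)\le g$.*

(b) *If $F,B\ge0$ and $\operatorname{gain}(F,B)<g$, then $\mathsf D_g(P,F,B)$ holds for some $P$.*

*Proof.* (a) Summing (1) along a trajectory gives $\sum_k\|x_k\|^2\le g\|x_0\|_P^2+g^2\sum_k\|u_k\|^2$. Take $u=0$ for stability and $x_0=0$ for the gain.

(b) Put $R=\sum_{j\ge0}F^j\ge I$ and $H=RB\ge0$, so that $\|H\|<g$. The vectors
$$b=\sum_{j\ge0}\Big(\frac{H^\top H}{g^2}\Big)^j\Big(\mathbf 1+\frac{H^\top R\mathbf 1}{g^2}\Big),\qquad a=Hb+R\mathbf 1,\qquad p=\frac{R^\top a}{g}$$
are positive, and $b=\mathbf 1+H^\top a/g^2$. Hence
$$Fa+Bb\le a,\qquad F^\top p=p-a/g,\qquad B^\top p\le gb.$$
By Cauchy–Schwarz and the first relation,
$$(Fx+Bu)_i^2\le a_i\Big(\sum_jF_{ij}\frac{x_j^2}{a_j}+\sum_jB_{ij}\frac{u_j^2}{b_j}\Big).$$
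Multiply by $P_{ii}=p_i/a_i$ and sum over $i$. The other two relations give (1). ∎

## III. Problem Formulation

### A. System Assumptions

The perturbed plant of [1] is
$$x_{k+1}=Ax_k+Ww_k,\qquad y_k=Cx_k+Vv_k,\qquad z_k=\Gamma x_k,\tag{3}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and $z_k\in\mathbb R^{n_z}$. The initial state lies in a public interval. The noises satisfy $w_k\in\alpha\langle c_w,d_w\rangle$ and $v_k\in\alpha\langle c_v,d_v\rangle$, where the perturbation factor $\alpha>0$ is to be designed. Put $d=[d_w^\top\ d_v^\top]^\top$. Throughout, $\Gamma\ne0$ and $d\ne0$, so there is something to release and some noise to scale.

**Definition 2** (Interval Observer). A *framer* computes intervals $\langle c_k,e_k\rangle$ that contain $x_k$ along every trajectory of (3). It is an *interval observer* if it is input-to-state stable: $\|e_k\|\le\kappa(\|e_0\|,k)+\vartheta(\|d\|)$ for some $\kappa\in\mathcal{KL}$ and $\vartheta\in\mathcal K_\infty$.

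### B. Guaranteed Privacy

Two measurement sequences are *$\rho$-adjacent* if $\sum_k\|y_k-y_k'\|^2\le\rho^2$. This is [1, Definition 5] on the space of sequences. A mechanism assigns an interval $\mathcal Z_k(y)$ to the data at each time $k$.

**Definition 3** (Guaranteed Privacy [1]). At time $k$, the mechanism is *weakly $\epsilon$-private at radius $\rho$* if $\|q-q'\|\le e^\epsilon$ for all $\rho$-adjacent $y,y'$ and all $q\in\mathcal Z_k(y)$, $q'\in\mathcal Z_k(y')$. It is *strongly $(\epsilon,\delta)$-private* if, in addition, every such pair of intervals meets in a set of diameter at least $\delta$.

As in the discussion preceding [1, Definition 6], privacy is required from some time on. Example 3 shows that it cannot be required from $k=0$.

**Problem 1.** Given $\rho,\epsilon>0$, choose $\alpha$ and the observer gains so that the released intervals contain $z_k$ and are eventually private, and the error comparison system has the least possible $\mathcal H_\infty$ norm.

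## IV. Guaranteed Privacy-Preserving Interval Observer Design

We write the observer of [1] in terms of centers and widths, apply Proposition 2(a) once to each, and conclude with Proposition 1. Proposition 2(b) is needed only for optimality.

### A. Framer Structure

For gains $L,N\in\mathbb R^{n\times m}$, put
$$T=I-NC,\quad M=TA-LC,\quad J=L+MN,\quad\Lambda=\big[\,|TW|\ \ \ |LV|+|NV|\,\big].$$
Since $Cx_k=y_k-Vv_k$, the variable $\xi_k=Tx_k$ satisfies
$$\xi_{k+1}=M\xi_k+TWw_k+J(y_k-Vv_k),\qquad x_k=\xi_k+N(y_k-Vv_k).$$
The observer evaluates these identities on intervals:
$$\begin{aligned}c^\xi_{k+1}&=Mc^\xi_k+\alpha TWc_w+J(y_k-\alpha Vc_v),&c_k&=c^\xi_k+N(y_k-\alpha Vc_v),\\ e^\xi_{k+1}&=|M|e^\xi_k+\alpha(|TW|d_w+|JV|d_v),&e_k&=e^\xi_k+\alpha|NV|d_v.\end{aligned}\tag{4}$$
It starts from a fixed interval $\langle c_0^\xi,e_0^\xi\rangle$ containing all possible values of $Tx_0$, and releases
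$$\mathcal Z_k(y)=\langle\Gamma c_k,r_k\rangle,\qquad r_k=|\Gamma|e_k.$$
By induction, $x_k\in\langle c_k,e_k\rangle$ and $z_k\in\mathcal Z_k(y)$. The widths do not depend on $y$.

### B. Observer Input-to-State Stability

Eliminating $e^\xi_k$ from (4) gives
$$e_{k+1}=|M|e_k+\alpha(\Lambda d-\sigma),\qquad\sigma=(|LV|+|M||NV|-|JV|)d_v\ge0.\tag{5}$$
Deleting $\sigma$ gives the *comparison system* $\widetilde{\mathcal G}$ of [1, (12)]. As in [1], the gains are *$\mathcal H_\infty$-optimal* if they minimize its norm $\operatorname{gain}(|M|,\Lambda)$.

One may also keep the centers and compute the widths from (5) with $\sigma$ set to $0$. This only enlarges the intervals, and we call it the *widened observer*. All results in this section apply to both observers. The two coincide if, for instance, $N=0$ or $M=0$.

**Lemma 1** (Widths). *Suppose that*
$$\mathsf D_\gamma(P,|M|,\Lambda)\tag{C1}$$
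*holds. Then $|M|$ is Schur stable, the framer is an interval observer, and $r_k$ converges to*
$$r=\alpha|\Gamma|(I-|M|)^{-1}(\Lambda d-\sigma),\qquad\text{with}\quad\|r\|\le\alpha\gamma\,\big\||\Gamma|\big\|\,\|d\|.\tag{6}$$

*Proof.* By Proposition 2(a), $|M|$ is stable and $G=(I-|M|)^{-1}\Lambda$ has norm at most $\gamma$. The limit follows from (5), as does $0\le e_k\le|M|^ke_0+\alpha Gd$. Thus $\|e_k\|\le\||M|^k\|\,\|e_0\|+\alpha\gamma\|d\|$, which gives the remaining claims. ∎

### C. Guaranteed Privacy-Preserving Mechanism

For $\eta>0$, put $s(t)=2\|\Gamma\|\eta t$. For data $y,y'$, let $h_k=\Gamma(c_k-c'_k)$ be the shift between the two released intervals.

**Lemma 2** (Centers). *Suppose that* (C1) *and*
$$\mathsf D_\eta(P,M,[L\ \ N])\tag{C2}$$
*hold, and let $t>0$. There is a time $K$ such that all $t$-adjacent pairs satisfy*
$$\|r_k-r\|+\|h_k\|\le s(t)\qquad(k\ge K).\tag{7}$$
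*Moreover, $h_k\to0$ for each such pair.*

*Proof.* Put $u=y-y'$ and $\Delta=c-c'$, both taken to be zero at time $-1$. By (4),
$$\Delta_{k+1}=M\Delta_k+Lu_k+Nu_{k+1}\qquad(k\ge-1).$$
The input $(u_k,u_{k+1})$ has $\ell_2$ norm at most $\sqrt2\,t$. Proposition 2(a) therefore gives $\|h\|_{\ell_2}\le\sqrt2\,\|\Gamma\|\eta t$. This bounds each $\|h_k\|$ and forces $h_k\to0$. Choose $K$ so that $\|r_k-r\|\le(2-\sqrt2)\|\Gamma\|\eta t$ for $k\ge K$. ∎

### D. $\mathcal H_\infty$-Optimal Guaranteed Private Observer Synthesis

With $\beta=\alpha\gamma$, the design program of [1] is
$$\min_{\gamma,\beta,\eta>0,\ P,\,L,\,N}\gamma\quad\text{s.t.}\quad\text{(C1)},\ \ \text{(C2)},\ \ \beta\,\big\||\Gamma|\big\|\,\|d\|+s(\rho)\le e^\epsilon.\tag{8}$$
There it is written in the form (2), with variables $PL$, $PN$ and $PT$.

**Remark 1** (Reading of [1]). We have made three adjustments.

1. The last diagonal blocks of [1, (18), (21)] are printed as $P$. We use $\gamma I$ and $\eta I$, in line with [1, (19)]. With $P$ there, the scalar plant $A=C=V=0$, $W=1/2$ would admit $P=1$ and $\gamma=1/4$, although its gain is $1/2$.
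2. The noise coefficient $(T+MN)V$ in [1, (11)] is undefined when $m\ne n$. It should be $JV$, as in [6, (17)]. We also start the framer from an enclosure of $\xi_0=Tx_0$ rather than of $x_0$.
3. The matrix inequalities in [1] are strict. Then $\gamma$ can always be lowered and no minimizer exists, so we allow equality. All our conclusions except optimality hold at every feasible point, including the strictly feasible ones.

**Theorem 1** (Observer Synthesis). *Let $\Gamma\ne0$ and $d\ne0$. Take a feasible point of* (8), *set $\alpha=\beta/\gamma$, and let $r$ be the limiting width* (6). *The framer* (4), *widened or not, is an interval observer for* (3). *For each $t\in(0,\rho]$ there is a time $K$, independent of the data, for which* (a) *and* (b) *hold.*

(a) *For $k\ge K$, the mechanism is weakly $\epsilon$-private at radius $t$.*

(b) *If $s(t)\le\min_ir_i$, then for $k\ge K$ it is strongly $(\epsilon,\delta)$-private at radius $t$, with*
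$$\delta=\max\Big\{\|r\|_\infty-s(t),\ \frac{\|r\|-s(t)}{\sqrt{n_z}}\Big\}.$$

(c) *If the point is a minimizer, then $\operatorname{gain}(|M|,\Lambda)=\gamma$. No choice of $L,N$, feasible for* (8) *or not, gives a smaller value.*

*Proof.* Lemma 1 gives the first claim. Take $K$ from Lemma 2, and let $k\ge K$.

(a) By Proposition 1 and (6)–(8), points of the two intervals are at distance at most
$$\|r_k\|+\|h_k\|\le\|r\|+s(t)\le e^\epsilon.$$

(b) By (7), the vector $r_k-|h_k|$ is within Euclidean distance $s(t)$ of $r$. It is therefore nonnegative, and by Proposition 1 it is the width of the intersection. Its maximum norm is at least $\|r\|_\infty-s(t)$, and its Euclidean norm is at least $\|r\|-s(t)$. Now use $\|\cdot\|_\infty\ge\|\cdot\|/\sqrt{n_z}$.

(c) First, (C1) is a convex condition on $\theta=(\gamma,P,PL,PN)$. Since $|M|,\Lambda\ge0$ and $P$ is diagonal, it suffices to test (1) on $x,u\ge0$. Its right side is linear in $\theta$. Its left side is $\sum_if_i^2/P_{ii}+\|x\|^2/\gamma$, where
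$$f=|PM|x+\big[\,|PTW|\ \ \ |PLV|+|PNV|\,\big]u.$$
Each $f_i$ is nonnegative and convex in $\theta$, because $PT$ and $PM$ are linear in $\theta$. The function $(f,p)\mapsto f^2/p$ is convex for $p>0$ and nondecreasing in $f\ge0$, so the left side is convex.

Suppose now that some gains $L',N'$ give a norm below $\gamma$. By Proposition 2(b), (C1) holds at some $\theta'$ with $\gamma'<\gamma$. Halve $\beta$, which leaves room in (8) to raise $\eta$ slightly. The right side of (C2) minus its left side then becomes a positive definite form, so (C2) holds throughout a neighborhood of $\theta$. A small step from $\theta$ toward $\theta'$ is thus feasible and lowers $\gamma$, a contradiction. Finally, $\operatorname{gain}(|M|,\Lambda)\le\gamma$ by Proposition 2(a). ∎

It remains to compare (b) with the printed overlap. Put
$$\omega=\alpha\big\||\Gamma|(I-M)^{-1}\Lambda d\big\|_\infty,\qquad\delta_0(t)=\omega-s(t)/\sqrt{n_z}.$$
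The term $\min\{s(\rho),e^\epsilon\}$ in [1] equals $s(\rho)$ by (8). So [1, Theorem 4] claims eventual strong $(\epsilon,\delta_0(t))$-privacy at radius $t$ in two cases:

- (i) $t=\rho$, when $\delta_0(\rho)>0$;
- (ii) every $t>0$ with $\delta_0(t)\ge0$, when $\delta_0(\rho)\le0$.

In both cases $t\le\rho$ and $\delta_0(t)\ge0$.

**Corollary 1** (The Printed Overlap). *In Theorem 1, suppose that $\sigma=0$, as is always so for the widened observer.*

(a) *If $n_z=1$, claims* (i) *and* (ii) *hold as printed.*

(b) *For any $n_z$, if every $r_i$ is positive, they hold with a starting time that depends on the pair $y,y'$.*

*Proof.* The Neumann series gives $|(I-M)^{-1}|\le(I-|M|)^{-1}$, so $\omega\le\|r\|_\infty$. If $n_z=1$, then $s(t)\le\omega\le r$, and Theorem 1(b) gives the overlap $r-s(t)\ge\delta_0(t)$. For (b), Lemma 2 gives $r_k-|h_k|\to r>0$ for each pair, and $\|r\|_\infty>\delta_0(t)$. ∎

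## V. Illustrative Examples

These examples are not used in the proof. They show why the statement had to change, and each uses a minimizer of (8).

In Examples 1, 2 and 4 we take $A=C=V=\Gamma=I$. Then $I-M=L+N$, so whenever $|M|$ is stable,
$$I=(I-M)^{-1}(L+N)\le(I-|M|)^{-1}(|L|+|N|).$$
Hence $\|G\|\ge1$, and every feasible point with $\gamma=1$ is a minimizer. If $\|d\|+2\rho\le e^\epsilon$, one such point is
$$N=P=I,\qquad L=0,\qquad\gamma=\beta=\eta=1.\tag{9}$$
It has $\sigma=0$, $\omega=\|d_v\|_\infty$ and $\mathcal Z_k(y)=\langle y_k-c_v,d_v\rangle$ for $k\ge1$.

**Example 1** (Vector Releases). Use (9) with $\rho=1$ and $\epsilon$ large. Let $y-y'$ be a standard basis vector at a time $k\ge1$, and zero at all other times.

- For $n=2$ and $d_v=(4,\frac12)$, claim (i) promises an overlap of $4-\sqrt2$. A shift in the second coordinate makes the intervals disjoint.
- For $n=9$ and $d_v=(3,2,\dots,2)$, the hypothesis of Theorem 1(b) holds, and (i) promises $7/3$. A shift in the first coordinate leaves an overlap of $2$.

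With $\rho=5$ and $t=1$, the same pairs refute (ii). The failures trace to the proof of [1, Theorem 3], which checks overlap in only one coordinate and uses the false inequality $\|h\|_\infty\le\|h\|/\sqrt{n_z}$.

**Example 2** (No Other Mechanism Works). Let $n=100$, $W=100I$, $x_0=0$, $\rho=1$ and $e^\epsilon=4$. Let $w_k\in[-0.01,0.01]^{100}$ and $v_k\in[0,1]\times\{0\}^{99}$. Since $\|d\|<2$, the point (9) is a minimizer, and (i) promises strong privacy with $\delta=0.8$.

Fix $k\ge1$. For each $p\in\{0,1\}^{100}$, some trajectory has $y_k=z_k=p$ and $y_j=0$ for $j\ne k$. Suppose a strongly private mechanism releases an interval of width $\ell(p)$ containing $p$. If $p$ and $p'$ differ only in coordinate $i$, their intervals meet, so $\ell_i(p)+\ell_i(p')\ge1$. By averaging, some $p$ has $\sum_i\ell_i(p)\ge50$, and hence $\|\ell(p)\|\ge5>e^\epsilon$. Opposite corners of its interval violate weak privacy.

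**Example 3** (A Scalar Release With $\sigma\ne0$). Let $n=2$, $A=0$, $C=\Gamma=[0\ \ 1]$, $W=[1\ \ 0]^\top$, $V=1/3$, $d_v=3$, $\rho=1/8$ and $e^\epsilon\ge\|d\|+1$. Since $TW=W$ for all gains, every feasible point has $\gamma\ge1$. Take
$$N=[0\ \ 1]^\top,\quad L=-N/2,\quad P=\operatorname{diag}(1,2),\quad\gamma=\beta=1,\quad\eta=4.$$
Then $M=\operatorname{diag}(0,\frac12)$, $\Lambda=\operatorname{diag}(1,\frac12)$ and $J=0$. Constraints (C1) and (C2) follow from the Cauchy–Schwarz bounds
$$\tfrac12(x_2+u_2)^2\le x_2^2+u_2^2,\qquad2\big(\tfrac12x_2-\tfrac12u_1+u_2\big)^2\le\tfrac74x_2^2+4u_1^2+4u_2^2.$$
Here $\omega=3$ and $s(\rho)=1$, so (i) promises an overlap of $2$. Yet the unwidened intervals have limiting width $r=1$.

With $\Gamma=[1\ \ 0]$ instead, $\mathcal Z_0$ contains the whole initial range of the first state. That range does not enter (8) and can be longer than $e^\epsilon$. So weak privacy can fail at $k=0$.

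**Example 4** (Adjacency Cannot Be Samplewise). The proof of [1, Theorem 2] uses only the bound $\|y_k-y_k'\|\le\rho$ at each time. This is not enough. Let $n=9$, $W=0$, $\rho=1$, $\|d\|=1/2$ and $e^\epsilon=2.6$. Take $N=0$, $L=\operatorname{diag}(\lambda_i)$ with $0<\lambda_i<1$, $P=L^{-1}$ and $\gamma=\beta=\eta=1$. This point is feasible because $((1-\lambda)x+\lambda u)^2\le(1-\lambda)x^2+\lambda u^2$.

Starting from $\tau_0=0$, choose successively $\lambda_i$ small and then an integer $\tau_i$ large, so that $(1-\lambda_i)^{\tau_{i-1}}-(1-\lambda_i)^{\tau_i}>0.9$. Given $k\ge\tau_9$, let $(y-y')_{k-1-j}$ be the $i$th basis vector for $\tau_{i-1}\le j<\tau_i$, and let $y-y'$ vanish otherwise. Every entry of $h_k$ then exceeds $0.9$, so the two centers are more than $2.7>e^\epsilon$ apart.

## VI. Conclusion and Future Work

One dissipation inequality, applied to the widths and to the centers, gave stability and eventual weak privacy for the corrected design of [1]. It also gave strong privacy when the limiting widths are large enough. Convexity showed that a minimizer, when one exists, is optimal among all gains. The printed overlap holds for scalar releases of the widened observer and fails in general. A natural next step is to build a lower bound on every released width into the program, so that strong privacy at a prescribed radius is obtained by design.

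## References

[1] M. Khajenejad and S. Martínez, "Guaranteed privacy-preserving $\mathcal H_\infty$-optimal interval observer design for bounded-error LTI systems," arXiv:2309.13873.

[2] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[3] K. H. Degue and J. Le Ny, "Differentially private interval observer design with bounded input perturbation," *American Control Conference*, 2020.

[4] M. M. Dawoud, C. Liu, K. H. Johansson and A. Alanwar, "Privacy-preserving set-based estimation using differential privacy and zonotopes," *IEEE Internet of Things Journal*, vol. 12, no. 24, 2025.

[5] Z. Wang, C.-C. Lim and Y. Shen, "Interval observer design for uncertain discrete-time linear systems," *Systems & Control Letters*, vol. 116, 2018.

[6] M. Khajenejad, T. Pati and S. Z. Yong, "Optimal interval observers for bounded Jacobian nonlinear dynamical systems," arXiv:2410.09279.

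[7] L. Bako and V. Andrieu, "Interval-valued estimation for discrete-time linear systems: application to switched systems," arXiv:1912.10770.

[8] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[9] T. Tanaka and C. Langbort, "The bounded real lemma for internally positive systems and H-infinity structured static state feedback," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[10] F. Najson, "On the Kalman–Yakubovich–Popov lemma for discrete-time positive linear systems: a novel simple proof and some related results," *Int. J. Control*, vol. 86, 2013.

[11] A. Rantzer, "Distributed control of positive systems," arXiv:1203.0047.

[12] Y. Ebihara, D. Peaucelle and D. Arzelier, "LMI approach to linear positive system analysis and synthesis," *Systems & Control Letters*, vol. 63, 2014.

[13] I. Schur, "Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen," *J. Reine Angew. Math.*, vol. 140, 1911.

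[14] T. Pati, M. Khajenejad and S. Z. Yong, "Computationally efficient $L_1$ and $\mathcal H_\infty$ optimal interval observer design," *European Control Conference*, 2025 (cited from memory).
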